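# A short proof of monotonicity and convergence for multiplicative algorithms computing *D*-optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative algorithms for *D*-optimal designs on a finite design space are considered, in which the variance function is shifted in step $r$ by a parameter $\beta_r$ not exceeding half of its minimum. A short proof is given of the theorem of Dette, Pepelyshev and Zhigljavsky (2008) on these algorithms. It rests on one scalar inequality, averaged in two ways. The first average shows that, from any nonsingular initial design, the determinants never decrease. The second shows that the designs converge to a *D*-optimal design, which need not be unique, provided that the initial support contains the support of an optimal design and $\sum_r 1/(m-\beta_r)=\infty$, where $m$ is the number of parameters. These two conditions are missing from the original statement. They are shown to be necessary, unless some iterate is already optimal.

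## 1. Introduction

Suppose that uncorrelated observations of equal variance follow the linear regression model

$$y=\theta^{\mathrm T}u+\varepsilon, \tag{1}$$

where $\theta\in\mathbb R^m$ is unknown and $u$ is chosen from a finite set $\mathcal U=\{u_1,\dots,u_n\}$ that spans $\mathbb R^m$. A design $\xi$ is a probability measure on $\mathcal U$, with weights $w_1,\dots,w_n$ and information matrix

$$M(\xi)=\sum_{i=1}^n w_iu_iu_i^{\mathrm T}.$$

The design is called nonsingular if $\det M(\xi)>0$, and *D*-optimal if it maximizes $\det M(\xi)$. Multiplicative algorithms are among the simplest methods for approximating such designs [see Titterington (1976), Silvey et al. (1978) or Pázman (1986)].

Dette et al. (2008) studied a class of these algorithms indexed by real parameters $\beta_r$. Their main theorem states that, if $\beta_r$ is at most half the minimum of the current variance function, then the determinants are nondecreasing and the designs converge to the optimum.

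This paper gives a short, self-contained proof. In Section 2 both assertions are derived from one inequality for the logarithm. Monotonicity takes one displayed line, and convergence follows by averaging the same inequality with respect to an optimal design. The convergence assertion needs two conditions that the original statement omits: the initial support must contain the support of an optimal design, and the step lengths must have a divergent sum. In Section 3 we show that the assertion is false whenever one of them fails, unless an iterate is already optimal. The proof therefore covers every case in which the original statement is true.

## 2. Monotonicity and convergence of the algorithms

The variance function of a nonsingular design $\xi$ is $d(u,\xi)=u^{\mathrm T}M^{-1}(\xi)u$. It satisfies $\sum_i w_i\,d(u_i,\xi)=m$. Starting from a design $\xi^{(0)}$, the algorithms produce designs $\xi^{(r)}$ with weights

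$$w_i^{(r+1)}=w_i^{(r)}\,\frac{d(u_i,\xi^{(r)})-\beta_r}{m-\beta_r},\qquad r=0,1,\dots, \tag{2}$$

where

$$-\infty<\beta_r\le \beta^{(r)}/2,\qquad \beta^{(r)}=\min_{i}d(u_i,\xi^{(r)}). \tag{3}$$

For $\beta_r=0$, monotonicity is due to Titterington (1976). Other proofs for this case were given by Pázman (1986), Yu (2010a) and Gao et al. (2014), and rates of convergence by Cohen et al. (2019) and Chu and Li (2026).

Under (3), Dette et al. (2008) proved monotonicity by means of three lemmas, which represent the determinant through the Binet–Cauchy formula as an expectation over $m$ independent design points. The simplest earlier proof known to us is that of Yu (2010b), which also covers the Bayesian criterion. It too has three lemmas: the Binet–Cauchy expansion, a minorization for polynomials with nonnegative coefficients, and Jensen's inequality for $x\log(x-\beta)$.

Convergence has been the harder part. Dette et al. (2008) argue that the optimal design is the only fixed point of (2). However, the uniform design on any $m$ linearly independent points is also fixed. Yu (2010a) points out this obstacle for a related class of algorithms and overcomes it by a separate argument, given in the extended version of that paper. Referring to this argument and omitting the details, Yu (2010b) states that all limit points are optimal when the initial weights are positive and $\beta_r=\gamma\beta^{(r)}$ with a constant $\gamma\in[0,\frac12]$. The proof below needs no analysis of fixed points, and it gives convergence of the whole sequence.

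**Theorem 1.** *Let $\xi^{(0)}$ be nonsingular, and let $\{\xi^{(r)}\}$ be defined by (2) with parameters satisfying (3).*

(i) *The sequence $\{\det M(\xi^{(r)})\}$ is nondecreasing.*

(ii) *The sequence $\{\xi^{(r)}\}$ converges to a D-optimal design if*

$$\operatorname{supp}\xi^{(0)}\ \text{contains the support of some } D\text{-optimal design} \tag{4}$$

*and*

$$\sum_{r=0}^\infty\frac1{m-\beta_r}=\infty. \tag{5}$$

Conditions (4) and (5) hold in the usual setting, where all initial weights are positive and the $\beta_r$ are bounded below.

We use the elementary half of the equivalence theorem of Kiefer and Wolfowitz (1960): if $\xi^*$ is *D*-optimal, then

$$d(u_i,\xi^*)\le m\ \text{ for all } i,\ \text{ with equality on }\operatorname{supp}\xi^*. \tag{6}$$

Indeed, $d(u_i,\xi^*)-m$ is the derivative of $\log\det M$ at $\xi^*$ in the direction of the one-point design at $u_i$, and these nonpositive numbers have mean zero under $\xi^*$. The proof also needs one lemma.

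**Lemma 1.** *For $x>0$ and $\beta\le\frac12\min(x,m)$,*

$$(m-\beta)\log\frac{x-\beta}{m-\beta}\ \ge\ m\Big(1-\frac mx\Big)+\rho(x),$$

*where $\rho\ge0$ is a function that does not depend on $\beta$, is strictly decreasing on $(0,m]$ and is strictly increasing on $[m,\infty)$.*

**Proof of Lemma 1.** Differentiation in $x$ shows that

$$(m-\beta)\log\frac{x-\beta}{m-\beta}-m\Big(1-\frac mx\Big)=\int_m^x\frac{y-m}{y^2}\Big(m-\frac{\beta y}{y-\beta}\Big)\,\mathrm dy .$$

The last bracket decreases in $\beta$, and $\beta\le\frac12\min(y,m)$ on the interval of integration. Hence the bracket is at least $q(y)$, where $q(y)=m-y$ for $y\le m$ and $q(y)=m(y-m)/(2y-m)$ for $y\ge m$. Since $q(y)>0$ for $y\ne m$, we may take $\rho(x)=\int_m^x(y-m)y^{-2}q(y)\,\mathrm dy$. ∎

**Proof of Theorem 1.** Within step $r$ we write

$$w_i=w_i^{(r)},\qquad M=M(\xi^{(r)}),\qquad d_i=d(u_i,\xi^{(r)}),\qquad t_i=\frac{d_i-\beta_r}{m-\beta_r}.$$

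From $\sum_i w_id_i=m$ and (3) we get $\sum_iw_it_i=1$ and $\beta_r\le\frac12\min(d_i,m)$. Thus $t_i\ge0$, and whenever $u_i\neq0$ we have $t_i>0$ and Lemma 1 applies to $x=d_i$. By induction, each $\xi^{(r)}$ is a nonsingular design with the same nonzero support points as $\xi^{(0)}$. We may change coordinates in $\mathbb R^m$ freely, because this preserves the $d_i$ and multiplies all determinants by the same positive constant.

(i) Choose coordinates in which $M=I$ and $M(\xi^{(r+1)})$ is diagonal. The coordinates $u_{ik}$ of $u_i$ then satisfy $\sum_iw_iu_{ik}^2=1$ and $\sum_ku_{ik}^2=d_i$. Summing over the $i$ with $u_i\ne0$, we obtain from the concavity of the logarithm and Lemma 1 that

$$\log\det M(\xi^{(r+1)})=\sum_{k=1}^m\log\sum_i w_iu_{ik}^2t_i\ \ge\ \sum_i w_id_i\log t_i\ \ge\ \frac m{m-\beta_r}\sum_i w_i(d_i-m)\ \ge\ 0. \tag{7}$$

Since $\log\det M=0$, this proves (i).

(ii) Let $\xi^*$ be any *D*-optimal design supported in $\operatorname{supp}\xi^{(0)}$. Denote its weights by $w_i^*$, put $S=\{i:w_i^*>0\}$, and choose coordinates in which $M(\xi^*)=I$. By (6), $\|u_i\|^2\le m$ for all $i$, with equality for $i\in S$. For $i\in S$ the Cauchy–Schwarz inequality gives $m^2=\|u_i\|^4\le d_i\cdot u_i^{\mathrm T}Mu_i$. Therefore

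$$\sum_{i\in S}w_i^*\frac{m^2}{d_i}\ \le\ \sum_{i\in S}w_i^*u_i^{\mathrm T}Mu_i=\operatorname{tr}M=\sum_{i=1}^n w_i\|u_i\|^2\ \le\ m, \tag{8}$$

that is, $\sum_{i\in S}w_i^*(1-m/d_i)\ge0$. The Kullback–Leibler divergence $K_r=\sum_{i\in S}w_i^*\log(w_i^*/w_i^{(r)})$ is finite and nonnegative, and Lemma 1 now yields

$$K_r-K_{r+1}=\sum_{i\in S}w_i^*\log t_i\ \ge\ \frac1{m-\beta_r}\sum_{i\in S}w_i^*\rho(d_i)\ \ge\ 0. \tag{9}$$

The left-hand sides of (9) have a finite sum over $r$. By (5), there is a subsequence along which $\sum_{i\in S}w_i^*\rho(d_i)\to0$, and hence $d_i\to m$ for every $i\in S$. By compactness we may assume that $\xi^{(r)}$ tends to a design $\bar\xi$ along this subsequence. The arithmetic–geometric mean inequality gives, along the same subsequence,

$$(\det M)^{-1/m}\le\frac1m\operatorname{tr}M^{-1}=\frac1m\sum_{i\in S}w_i^*d_i\longrightarrow1 .$$

So $\det M(\bar\xi)\ge1=\det M(\xi^*)$, and $\bar\xi$ is *D*-optimal.

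Since $\bar\xi$ is supported in $\operatorname{supp}\xi^{(0)}$, inequality (9) also holds with $\bar\xi$ in place of $\xi^*$. For this choice $K_r$ is nonincreasing and tends to zero along the subsequence. Hence $K_r\to0$, and Pinsker's inequality $K_r\ge\frac12\big(\sum_i|\bar w_i-w_i^{(r)}|\big)^2$ shows that $\xi^{(r)}\to\bar\xi$. ∎

**Remark 1** (*Origin of the ingredients*). Without the term $\rho$, Lemma 1 is the tangent-line inequality at $x=m$ for the convex function $x\log(x-\beta)$ used by Dette et al. (2008) and Yu (2010b).

The first inequality in (7) is known as the Ball–Barthe inequality [see Barthe (1998)]. It is the minorization in Yu (2010b) and Lemma 2 in Gao et al. (2014). We derive it by the standard diagonalization argument for Jensen's trace inequality, which removes the need to expand the determinant.

The Cauchy–Schwarz step in (8) appears, for the Lewis weight iteration, in the proof of Lemma 2.1 of Padmanabhan (2026). Showing that the divergence from an optimum decreases, and then taking a limit point as that optimum, is a classical device [see Csiszár and Tusnády (1984)]. A relative entropy argument for a related determinantal iteration with a longer step appears in the preprint arXiv:2612.48639.

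What we have not found elsewhere is that (8) is exactly the bound required to use the scalar inequality a second time. This is why the single threshold (3) gives both (7) and (9).

**Remark 2** (*Ky Fan's inequality*). Let $n=m$, so that $d_i=1/w_i$ and $\det M$ is proportional to $\prod_i w_i$. For $\beta_r>0$ put $x_i=\beta_rw_i$. Then (3) reads $0<x_i\le\frac12$, and Theorem 1(i) becomes

$$\frac{\prod_i x_i}{\big(\sum_i x_i\big)^m}\le\frac{\prod_i(1-x_i)}{\big(\sum_i(1-x_i)\big)^m}.$$

This is Ky Fan's inequality [see Beckenbach and Bellman (1961)]. Every proof of the theorem must therefore contain a proof of that inequality, and in ours this work is done by Lemma 1.

**Remark 3** (*Compact design space*). The argument for part (i) remains valid for a compact set $\mathcal U\subset\mathbb R^m$, when the sums over $i$ are replaced by integrals over $\mathcal U\setminus\{0\}$ with respect to $\xi^{(r)}$. The integrands in (7) are bounded, because $d$ is bounded and $d-\beta_r\ge d/2$.

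## 3. Necessity of the conditions for convergence

If some iterate is *D*-optimal, then by (6) the sequence is constant from that step on. In all other cases Theorem 1(ii) is best possible.

**Theorem 2.** *Let $\xi^{(0)}$ be nonsingular, let $\{\xi^{(r)}\}$ be defined by (2) and (3), and assume that no $\xi^{(r)}$ is D-optimal. Then $\{\xi^{(r)}\}$ converges to a D-optimal design if and only if (4) and (5) hold.*

**Proof of Theorem 2.** Sufficiency is Theorem 1(ii). Conversely, let the weight vectors $w^{(r)}$ converge to the weight vector $w^*$ of a *D*-optimal design. Zero weights remain zero under (2), so (4) holds.

Write (2) as

$$w^{(r+1)}=w^{(r)}+s_rV(w^{(r)}),\qquad s_r=\frac1{m-\beta_r},\qquad V_i(w)=w_i\,\big(d(u_i,\xi)-m\big),$$

where $\xi$ has weights $w$. The map $V$ is smooth near $w^*$, and $V(w^*)=0$ by (6). Hence there is a constant $C$ such that, for all large $r$,

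$$\|w^{(r+1)}-w^*\|\ge(1-Cs_r)\,\|w^{(r)}-w^*\| .$$

Suppose that (5) fails. Then $C\sum_{r\ge R}s_r\le\frac12$ for all large $R$, and so

$$0=\lim_{r\to\infty}\|w^{(r)}-w^*\|\ge\tfrac12\|w^{(R)}-w^*\|.$$

Thus $\xi^{(R)}$ is *D*-optimal, contrary to the assumption. ∎

**Remark 4** (*An example*). Let $n=m=2$, so that the optimal weights are $(\frac12,\frac12)$. For a nonsingular design, (2) reduces to

$$w_1^{(r+1)}-\tfrac12=\frac{-\beta_r}{2-\beta_r}\,\big(w_1^{(r)}-\tfrac12\big).$$

The parameters $\beta_r=-2(r+1)(r+3)$ satisfy (3) and give the factors $1-(r+2)^{-2}$, whose infinite product is $\frac12$. The designs converge, but they cover only half of the distance to the optimum. So (3) alone does not imply convergence to an optimal design, even when all initial weights are positive.
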